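# Certifying the Tchebychev weight space decomposition with nearly the fewest oracle calls on every instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an exact algorithm for a multiobjective discrete optimization problem is stopped early, it has settled the weighted Tchebychev problem for only part of the weight set. We ask how quickly the unsettled part can be reduced, compared with a policy that knows the instance in advance. Fix the number $p\ge3$ of objectives. Let $k$ be the least number of images and empty boxes that settle all but a fraction $\varepsilon$ of the weights, and let $\ell=4+\log(k/\varepsilon)$. We give one randomized policy that, for every finite positive image set and every $\varepsilon$, leaves at most $2\varepsilon$ unsettled after an expected $O(k\,\ell^{\kappa}\log^4\ell)$ Tchebychev and constraint scalarizations. Here $\kappa=0$ for $p=3$, $\kappa=1$ for $p=4$, and $\kappa=\lfloor(p-3)/2\rfloor$ for $p\ge5$. For $p\ge5$, every algorithm that outputs such a certificate has cost $\Omega(k(\ell/\log\ell)^{\kappa})$ on some instances, where cost counts both calls and certificate size. This holds even if arbitrary scalarizations are allowed. The optimal exponent is thus determined for every $p\ge3$ except $p=4$. For the hypervolume gap with $p\ge4$, the optimal exponent is $\lfloor p/2\rfloor-1$.

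**Key words:** multiobjective optimization, Tchebychev scalarization, weight space decomposition, anytime algorithms, instance optimality

## 1. Introduction

Exact algorithms for multiobjective discrete optimization problems (MODOs) solve one integer program after another, and on large instances they are often interrupted before the nondominated (ND) set is complete. The order in which they solve their subproblems then determines what the decision maker receives.

*Weight space decomposition (WSD)* gives a natural way to judge an interrupted run. It assigns to each ND image the weights for which that image minimizes the weighted Tchebychev utility function. Perini et al. (2022) showed that a box-based algorithm maintains inner and outer approximations of this decomposition. They proposed the area between the two as a performance measure, and compared five box selection policies by experiment. This raises two questions. Is there a policy that is close to the best possible on every instance and at every stage of the run? How close can any policy be?

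We answer both questions for a fixed number $p$ of objectives. The benchmark is the size $k$ of the smallest certificate that settles all but a fraction $\varepsilon$ of the weights. No box selection policy can do this in fewer than $k$ steps, even if it knows the instance. With $\ell=4+\log(k/\varepsilon)$, our contributions are the following.

1. We give a randomized policy that reaches gap $2\varepsilon$ within an expected $O(k\ell^\kappa\log^4\ell)$ calls, with $\kappa$ as in the abstract (Theorem 1). It knows neither $k$ nor $\varepsilon$. It requires no general position assumption, so weight set components may overlap. For three objectives, the overhead is only $O(\log^4\ell)$.
2. For $p\ge5$, we prove a lower bound of $\Omega(k(\ell/\log\ell)^\kappa)$ on the larger of the number of calls and the size of the certificate produced (Theorem 2). It holds for arbitrary scalarizations, and with any constant in place of the factor 2.
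3. For $p\ge4$, we prove the corresponding two bounds for the hypervolume gap, with exponent $\lfloor p/2\rfloor-1$ (Theorem 3).

For the WSD with $p=4$, our bounds only place the optimal exponent between 0 and 1. Our upper bounds count oracle calls, and we do not analyze the arithmetic between calls.

Section 1.1 reviews prior work and Section 2 defines certificates. Section 3 develops the geometry, Section 4 the policy, and Section 5 the lower bound. Section 6 treats the hypervolume gap and Section 7 concludes. Two technical proofs are in the Appendix.

### 1.1. Related Work

**Weight space approaches.** For the weighted sum, outer and inner approximations of the WSD are due to Przybylski et al. (2010) and Alves and Costa (2016), respectively. The Tchebychev decomposition was studied by Karakaya and Köksalan (2021) and Helfrich et al. (2023). Our gap is adapted from Perini et al. (2022), whose comparison of policies is empirical.

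**Criterion space search approaches.** Computing all $N$ ND images takes $O(N)$ boxes for three objectives (Dächert and Klamroth 2015) and $O(N^{\lfloor p/2\rfloor})$ in general (Klamroth et al. 2015). These bounds concern complete runs. Warnow (2026) gives a general framework for approximation certificates and their quality measures. Alharbi et al. (2026) also sample from the region not yet ruled out, in a black-box setting.

**Instance-wise guarantees.** Vassilvitskii and Yannakakis (2005) approximate the smallest approximate Pareto set for two and three objectives. Daskalakis et al. (2016) give a competitive analysis of the number of weighted sum calls for two objectives. Closest to our work, Gaillard et al. (2023) approximate a *univariate* monotone function with a number of evaluations within logarithmic factors of the smallest certificate. De Berg et al. (2026) obtain instance optimality in a different model, where imprecise points are retrieved. To our knowledge, no prior work determines the competitive ratio for either of our gaps with three or more objectives.

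**Borrowed ideas.** Inequality (1) below is a bottleneck duality in the sense of Edmonds and Fulkerson (1970); see also Joswig and Loho (2020). Lemma 3 is the maximal lottery argument (Fishburn 1984), which Alon et al. (2006) applied to majority tournaments. The last part of Lemma 4 is an Occam argument (Blumer et al. 1987). The encoding of boxes as points in twice the dimension is standard; see Pach and Tardos (2013).

## 2. Preliminaries

Let $Y\subset\mathbb R^p_>$ be the finite, nonempty image set of a minimization problem, with the origin as reference point. We write $y\leqq z$ and $y<z$ for weak and strict inequality in every component. Implicit constants depend only on $p$ unless stated otherwise, and $\log$ has base 2.

Let $\mu$ be the uniform probability measure on the weight set $\Lambda=\{\lambda\geqq0:\sum_i\lambda_i=1\}$. We ignore the boundary of $\Lambda$ and set
$$\varphi(\lambda)=\min_{y\in Y}\max_i\lambda_iy_i,\qquad z(\lambda)=\big(\varphi(\lambda)/\lambda_i\big)_{i=1}^p .$$
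The *kernel weight* of a point $z\in\mathbb R^p_>$ is the weight proportional to $(1/z_i)_i$.

### 2.1. Certificates

**Definition 1.** A point $z\in(0,\infty]^p$ is *attained* if $y\leqq z$ for some $y\in Y$. It is *empty* if $y<z$ for no $y\in Y$. A *certificate* is a pair $(S,U)$, where $S\subseteq Y$ and $U$ is a finite set of empty points. Its *size* is $|S|+|U|$.

Every certificate satisfies
$$\max_{u\in U}\min_i\lambda_iu_i\ \le\ \varphi(\lambda)\ \le\ \min_{y\in S}\max_i\lambda_iy_i. \tag{1}$$

**Definition 2.** A certificate *settles* $\lambda$ if both inequalities in (1) are equalities. Equivalently, $y\leqq z(\lambda)\leqq u$ for some $y\in S$ and $u\in U$. Its *gap* is the measure of the unsettled weights. For $\varepsilon\in(0,1)$, let $k_\varepsilon$ be the least size of a certificate with gap at most $\varepsilon$, and let $\ell_\varepsilon=4+\log(k_\varepsilon/\varepsilon)$.

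Whether $\lambda$ is settled can be read from $(S,U)$ alone. Suppose it is not, and let $t$ lie strictly between the outer terms of (1). Adding the image $(t/\lambda_i)_i$ to $Y$ keeps $U$ empty and makes every image in $S$ suboptimal for $\lambda$. So the settled weights form the largest inner approximation that $(S,U)$ justifies. Unlike the gap of Perini et al. (2022), ours counts a weight once even where components overlap.

Each step of a box-based algorithm finds one image or proves one box empty. Hence every policy needs at least $k_\varepsilon$ steps to reach gap $\varepsilon$.

### 2.2. Oracle Calls

Our policy uses two kinds of calls, with ties broken arbitrarily.

- A *Tchebychev call* at $\lambda$ adds an optimal image to $S$ and adds $z(\lambda)$ to $U$.
- A *line search* from $z$ in direction $j$ minimizes $y_j$ subject to $y_i<z_i$ for all $i\ne j$, or subject to $y_i\le z_i$ for all $i\ne j$. It adds the optimal image, if there is one, to $S$. It adds to $U$ the point $z$ with $z_j$ replaced by the optimal value, which is $\infty$ if the problem is infeasible.

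The *cost* of a run is the larger of its number of calls and the size of its certificate. For our policy, the cost is at most twice the number of calls.

Choosing only the order of the boxes is not enough, as the following example shows.

**Example 1.** Let $Y$ consist of $y^0=(1,3,1)$ and $y^t=(2-t\delta,\,1+2t\delta,\,1)$ for $t=1,\dots,N$, where $N\delta<1/10$. The images $y^0,y^1,y^N$ and the empty points
$$(1,\infty,\infty),\quad (y^N_1,3,\infty),\quad (\infty,y^1_2,\infty),\quad (\infty,\infty,1)$$
form a certificate of size 7 with gap $O(N\delta)$.

The oracle in the study of Perini et al. (2022) minimizes the sum of the objectives in the selected box. Under every box selection policy, it returns $y^1,\dots,y^N$ before $y^0$. But $y^0$ is the unique optimum whenever $\lambda_1>\max\{3\lambda_2,\lambda_3\}$. So the gap stays above an absolute constant for $N$ steps. □

## 3. Charts and Pushing

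Throughout, $d=p-1$ and $m=\lfloor d/2\rfloor$.

### 3.1. Faces and Charts

The map $\lambda\mapsto z(\lambda)$ is a bijection onto the set $\Sigma$ of finite points that are both attained and empty. We use it to transfer $\mu$ to $\Sigma$.

If $c$ is the $i$th component of some image, we call $\Sigma\cap\{z_i=c\}$ a *face*. The faces cover $\Sigma$. Their overlaps are null sets, since they fix a ratio of two weights. A Tchebychev call reveals the face of $z(\lambda)$, through the component in which $z(\lambda)$ equals the returned image.

We give the hyperplane of each face two *charts*, each with coordinates $x\in\mathbb R^d_>$ indexed by $j\ne i$.

| Side | Coordinates | A point is *valid* if it is | Density $\rho$ of $\mu$ on the face |
|---|---|---|---|
| $+$ | $x_j=c/z_j=\lambda_j/\lambda_i$ | empty | $d!\,(1+\sum_jx_j)^{-p}$ |
| $-$ | $x_j=z_j/c=\lambda_i/\lambda_j$ | attained | $d!\,\prod_jx_j^{-2}\,(1+\sum_j1/x_j)^{-p}$ |

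The densities are those of the ratios of a uniform weight. We use two elementary facts about them.

- **(D1)** Multiplying one coordinate by $t\in(0,1]$ multiplies $\rho$ by at least $t^p$.
- **(D2)** Under $\mu$, each ratio $\lambda_j/\lambda_i$ has density $(1+t)^{-2}$ on $(0,\infty)$.

In either chart, a point above a valid point is valid. A valid point below a point of the face lies on the face.

A point $z$ is *covered* on side $+$ if $z\leqq u$ for some $u\in U$, and on side $-$ if $y\leqq z$ for some $y\in S$. In chart coordinates, a point above a covered point is covered. A Tchebychev call at the kernel weight of a valid point covers that point.

For $\sigma\in\{+,-\}$, let $X^\sigma\subseteq\Sigma$ be the set not covered on side $\sigma$. The unsettled set is $X=X^+\cup X^-$. We write
$$G=\mu(X),\qquad \Phi=\mu(X^+)+\mu(X^-),$$
so that $G\le\Phi\le2G$. Neither quantity ever increases.

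**Assumption 1.** *Until Theorem 1, we fix $\varepsilon\in(0,1)$, an integer $k\ge k_\varepsilon$, and a power of two $\ell\ge\ell_\varepsilon$. The algorithms know $k$ and $\ell$ but not $\varepsilon$.*

For the analysis, fix a certificate $(S^*,U^*)$ of size $k_\varepsilon$ and gap at most $\varepsilon$.

**Definition 3.** An *anchor* of a chart of side $+$ is a point of $U^*$ in its hyperplane, written in chart coordinates with $c/\infty=0$. An *anchor* of a chart of side $-$ is a point of $S^*$ in its hyperplane.

There are at most $pk_\varepsilon$ anchors in total, and every chart point above an anchor is valid.

Suppose a point $z$ on the face $z_i=c$ satisfies $z\leqq u$ for an empty point $u$ with $u_i>c$. Since $z$ is attained, $z<u$ is impossible. So $z_j=u_j$ for some $j\ne i$, which confines $z$ to a null set. The same reasoning applies on side $-$. Hence, if $N^\sigma\subseteq\Sigma$ is the set of points above no anchor of their chart of side $\sigma$, then
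$$\mu(N^+\cup N^-)\le\varepsilon. \tag{2}$$

### 3.2. Pushing a Point

We would like to move a sample toward an anchor. Moving it to the very end of the valid region is unsafe, because the end may lie in a tiny region that the optimal certificate ignores. We therefore stop short.

For a valid $x$, let $b_j(x)\ge0$ be the infimum of the values to which $x_j$ can be lowered while $x$ stays valid. It does not depend on $x_j$, and one line search computes it.

**Definition 4.** For $\gamma\in(0,1)$, the map $T_j$ replaces $x_j$ by $b_j(x)+\gamma(x_j-b_j(x))$. The *push* is $T=T_d\circ\cdots\circ T_1$.

**Lemma 1.** *The push maps each face into itself, and $Tx\leqq x$. Moreover:*

*(a) $\mu(T^{-1}E)\le\gamma^{-p^2}\mu(E)$ for every measurable subset $E$ of the face.*

*(b) If an anchor $a$ satisfies $a\leqq Tx$, then $Tx-a\leqq\gamma(x-a)$.*

*Proof.* The point $T_jx$ is valid and lies below $x$, so it lies on the face.

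On each line in direction $j$, the map $T_j$ is affine with slope $\gamma$, and $(T_jx)_j\ge\gamma x_j$. By (D1), $\mu(T_j^{-1}E)\le\gamma^{-p-1}\mu(E)$. Since $d(p+1)<p^2$, (a) follows.

For (b), the point to which $T_j$ is applied lies above $Tx$, and hence above $a$. Its value $b_j$ is therefore at most $a_j$. This gives
$$(Tx)_j-a_j=\gamma(x_j-a_j)+(1-\gamma)(b_j-a_j)\le\gamma(x_j-a_j).\qquad\square$$

### 3.3. Exceptional Weights

The farther the current gap is above $\varepsilon$, the farther we can push. For an integer $1\le q\le\ell$, set
$$\gamma=2^{-q/(8p^2)},\qquad\alpha=2^{-d-9},\qquad\eta=\frac{\alpha\,2^{-\ell}}{128p^2}.$$

Let $B^\sigma\subseteq\Sigma$ be the set of points $x$ for which $T^2x$, computed on side $\sigma$, is above no anchor. Call $x$ *irregular* on side $\sigma$ if $x_j>1/\eta$ for some $j$, or if $x_j\in[a_j,a_j+\eta)$ for some $j$ and some anchor $a$ of its chart. Let $I^\sigma\subseteq\Sigma$ be the set of irregular points.

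**Lemma 2.** *If $G\ge2^q\varepsilon$, then*
$$\mu(B^+\cup B^-)\le0.7\,G,\qquad\mu(I^\sigma)\le\alpha G/64,\qquad\mu(T^{-1}I^\sigma)\le G/100 .$$

*Proof.* Since $Tx\leqq x$, we have $B^\sigma\supseteq N^\sigma$. Lemma 1(a) gives $\mu(B^\sigma)\le2^{q/4}\mu(N^\sigma)$. With (2),
$$\mu(B^+\cup B^-)\le\varepsilon+2(2^{q/4}-1)\varepsilon\le0.7\cdot2^q\varepsilon .$$
By (D2), $\mu(I^\sigma)\le p^2\eta+pk_\varepsilon d\eta\le\alpha\varepsilon/64$. By Lemma 1(a), $\mu(T^{-1}I^\sigma)\le2^{q/8}\alpha\varepsilon/64\le G/100$. □

## 4. Selection Policy

The distances from samples to their anchor can lie on about $\ell$ different scales in each of the $d$ coordinates. Pushing alone treats these scales separately. We therefore merge samples, and a majority argument lets us disregard the scales in half of the coordinates.

### 4.1. Merging Samples

**Lemma 3.** *Every finite nonempty set $W\subset\mathbb R^d$ carries a probability distribution, called its* lottery, *such that for every $v\in W$,*
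$$\Pr_w\big[\,|\{j:w_j<v_j\}|\le m\,\big]\ge1/2 .$$

*Proof.* Consider the zero-sum game in which $w$ earns 1 against $v$ if the displayed event holds, and 0 otherwise. The sets $\{j:w_j<v_j\}$ and $\{j:v_j<w_j\}$ are disjoint, so one of them has at most $m$ elements. A player who copies the opponent's mixed strategy thus earns at least $1/2$. The claim follows from the minimax theorem. □

Let $L$ be the least integer with $\eta\gamma^{1-L}\ge1/\eta$, so that $L=O(\ell/q)$. Set
$$h=2^{d+1}pk(2L)^{m-1},\qquad r=\big\lceil16\alpha^{-2}\big(1+d\ln L+\ln(2/\alpha)\big)\big\rceil,\qquad n=32hr .$$

For a sample $x$, write $x'=Tx$ and $x''=Tx'$. Given $w\in\mathbb R^d$ and a set $P$ of $m$ coordinates, let $w^P$ agree with $x''$ on $P$ and with $w$ elsewhere.

**Definition 5.** Let $Z$ be a list of samples, let $x\in Z$, and let $Z_x$ be the sublist in the chart of $x$. A point $w$ is a *candidate* for $x$ if:

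1. each $w_j$ belongs to $\{x''_j\}\cup\{\tilde x'_j:\tilde x\in Z_x\}$; and
2. for every set $P$ of $m$ coordinates, at least $r$ samples $\tilde x\in Z_x$ satisfy $\tilde x'\geqq w^P$.

**Algorithm 1** Round

**Require:** A certificate and parameters $k,\ell,q$.
**Ensure:** An enlarged certificate, after $O(n)$ calls.

1. Draw $n$ independent weights from $\mu$ conditioned on $X$, and make a Tchebychev call at each.
2. For each side $\sigma$, let $Z$ list the samples that were in $X^\sigma$ before line 1. Compute $x'$ and $x''$ for each. Then repeat lines 3–6 exactly $h$ times.
3. Choose $x\in Z$ uniformly. Skip this repetition if $Z$ is empty or $x$ has no candidate.
4. Draw $w$ from the lottery of the candidates for $x$. Independently, draw a uniform set $P$ of $m$ coordinates.
5. Make a Tchebychev call at the kernel weight of the *test point* $w^P$.
6. Whatever the outcome, delete from $Z$ exactly $r$ samples $\tilde x\in Z_x$ with $\tilde x'\geqq w^P$.

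**Lemma 4.** *If $G\ge2^q\varepsilon$, then with probability at least $\alpha$ a round reduces $\Phi$ by at least $\alpha\Phi/128$.*

*Proof.* The symbols $X$, $X^\sigma$ and $G$ refer to the start of the round. Let $\nu$ be $\mu$ conditioned on $X$.

Call $x\in X^\sigma$ *good* if $x\notin B^\sigma$ and $x'\notin I^\sigma$. By Lemma 2, the points that are good on at least one side have $\nu$-measure at least $1/4$. Fix a side on which the good points have $\nu$-measure at least $1/8$.

By Chernoff's bound, with probability at least $3/4$ there are at least $n/16=2hr$ good samples. In that case at least $hr$ good samples remain in $Z$ at every repetition. Assign to each good sample an anchor $a\leqq x''$. Then $x'-a\in[\eta,1/\eta]^d$.

*Part 1: most good samples have a candidate at their anchor.* Define the level of a good sample in coordinate $j$ by
$$s_j=\big\lfloor\log_{1/\gamma}\big((x'_j-a_j)/\eta\big)\big\rfloor\in\{0,\dots,L-1\}.$$
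Fix a repetition and a set $P$ of $m$ coordinates. Put two good samples of $Z$ in the same class if they have the same anchor and their level vectors on $P$ differ by a multiple of $(1,\dots,1)$. There are at most $pk(2L)^{m-1}$ classes.

Within a class, the level vectors on $P$ are totally ordered. So for all but at most $r-1$ members $x$, there are $r$ members $\tilde x$, counting $x$ itself, with $\tilde s_j\ge s_j$ for all $j\in P$. By Lemma 1(b), these satisfy
$$\tilde x'_j-a_j\ \ge\ \gamma(x'_j-a_j)\ \ge\ x''_j-a_j\qquad(j\in P).$$
They also satisfy $\tilde x'\geqq a$.

Summing over classes and over $P$, there are at most $2^dpk(2L)^{m-1}r=hr/2$ exceptions. For any other good sample $x$, round each $a_j$ up to the least value allowed by Definition 5(1). This is possible because $x''\geqq a$. The resulting point $\bar a\geqq a$ is a candidate for $x$.

*Part 2: many test points are valid.* Call a repetition *successful* if its test point lies above an anchor. Line 3 chooses a nonexceptional good sample with probability at least $(hr/2)/n=1/64$. By Lemma 3, with probability at least $2^{-d-1}$ the set $P$ then contains $\{j:w_j<\bar a_j\}$. In that event $w^P\geqq a$.

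So each repetition succeeds with conditional probability at least $4\alpha$. The expected number of successes is at least $4\alpha h$, and the number never exceeds $h$. Hence it is at least $2\alpha h$ with probability at least $2\alpha$. Altogether, with probability at least $3\alpha/2$, successful repetitions delete at least $2\alpha hr=\alpha n/16$ samples.

*Part 3: from samples to measure.* A *grid point* is a chart point $a+\delta$, where $a$ is an anchor and every $\delta_j$ belongs to $\{\eta,\eta\gamma^{-1},\dots,\eta\gamma^{1-L}\}$. There are at most $hL^d$ grid points, and so at most $(eL^d)^h$ families of at most $h$ of them.

For such a family $\mathcal F$, let $E_{\mathcal F}$ be the set of points of $X^\sigma$ that are irregular or lie above a member of $\mathcal F$. These sets do not depend on the samples. By Hoeffding's inequality, the probability that the sample frequency of some $E_{\mathcal F}$ exceeds $\nu(E_{\mathcal F})+\alpha/32$ is at most
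$$(eL^d)^h\exp(-hr\alpha^2/16)\le\alpha/2 .$$

Consider a successful test point $v\geqq a$ that deletes a regular sample $\tilde x$. Then $a\leqq v\leqq\tilde x'$, so Lemma 1(b) gives $v-a\leqq\gamma(\tilde x-a)$. Also $\tilde x-a\in[\eta,1/\eta]^d$.

Round $v$ up to the least grid point $g$ of the anchor $a$. Each $g_j-a_j$ equals $\eta$ or is below $(v_j-a_j)/\gamma$. Hence $v\leqq g\leqq\tilde x$ for every regular sample $\tilde x$ that $v$ deletes.

Let $\mathcal F$ collect these grid points. Then $E_{\mathcal F}$ contains every sample deleted in a successful repetition. So with probability at least $\alpha$, we have $\nu(E_{\mathcal F})\ge\alpha/16-\alpha/32=\alpha/32$.

Line 5 has covered all regular points of $E_{\mathcal F}$. By Lemma 2, their $\mu$-measure is at least $\alpha G/64\ge\alpha\Phi/128$. □

For three objectives, a large reduction of the gap can be obtained in one sweep. The following lemma is proved in Appendix Section 8.1.

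**Lemma 5.** *Let $p=3$. There is a constant $q_0$ such that, for each $q_0\le q\le\ell$, a procedure with $O(k\log\ell)$ calls has the following property. If it starts with $G\le2^{2q}\varepsilon$, then it ends with $G<2^q\varepsilon$ with probability at least $1-1/(16\log\ell)$.*

### 4.2. Anytime Policy

Define $\kappa=0$ for $p=3$, $\kappa=1$ for $p=4$, and $\kappa=m-1=\lfloor(p-3)/2\rfloor$ for $p\ge5$.

A *pass* with parameters $(k,\ell)$ consists of phases $q=\ell,\ell/2,\dots,2,1$. Phase $q$ performs $C_1q$ rounds, where $C_1$ is a sufficiently large constant. If $p=3$ and $q\ge q_0$, it performs the procedure of Lemma 5 instead.

**Lemma 6.** *A pass makes at most $C_2k\ell^\kappa\log^2\ell$ calls, for a constant $C_2$. Under Assumption 1, from any initial certificate, it ends with $G<2\varepsilon$ with probability at least $3/4$.*

*Proof.* Initially $G\le1\le2^{2\ell}\varepsilon$. Suppose that a phase of rounds starts with $G\le2^{2q}\varepsilon$. By Lemma 4, each round multiplies $\mathbb E\big[\Phi\cdot\mathbf 1\{G\ge2^q\varepsilon\}\big]$ by at most $1-\alpha^2/128$. The phase therefore ends with $G\ge2^q\varepsilon$ with probability at most
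$$2^{q+1}(1-\alpha^2/128)^{C_1q}\le2^{-q}/8 .$$
These probabilities sum to less than $1/8$. The failure probabilities from Lemma 5 sum to at most $1/8$. If no phase fails, the last one ends with $G<2\varepsilon$.

A phase of rounds makes $O\big(qk(\ell/q)^{m-1}\log(2\ell/q)\big)$ calls. The sum over $q$ is $O(k\ell)$ for $m=1$, $O(k\ell\log^2\ell)$ for $m=2$, and $O(k\ell^{m-1}\log\ell)$ for $m\ge3$. For $p=3$, every phase makes $O(k\log\ell)$ calls, and there are $O(\log\ell)$ phases. □

It remains to remove the knowledge of $k$ and $\ell$.

**Algorithm 2** Anytime Policy

**Require:** The two oracles of Section 2.2.
**Ensure:** A growing certificate. The algorithm stops if the gap becomes zero.

1. For stages $b=1,2,\dots$:
2. For each integer $s\ge2$ such that $k:=\lfloor2^b/(C_2\,2^{\kappa s}s^4)\rfloor\ge1$, perform a pass with parameters $(k,2^s)$.

**Theorem 1.** *Fix $p\ge3$. For every finite nonempty $Y\subset\mathbb R^p_>$ and every $\varepsilon\in(0,1)$, the expected number of calls that Algorithm 2 makes until its gap is at most $2\varepsilon$ is*
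$$O\big(k_\varepsilon\,\ell_\varepsilon^{\,\kappa}\log^4\ell_\varepsilon\big).$$

*Proof.* By Lemma 6, stage $b$ makes at most $\sum_{s\ge2}2^b/s^2\le2^b$ calls.

Let $s=\lceil\log\ell_\varepsilon\rceil$, and let $b_0$ be the least integer with $2^{b_0}\ge C_2k_\varepsilon2^{\kappa s}s^4$. Every stage $b\ge b_0$ contains a pass that satisfies Assumption 1. Each such stage reaches the target with conditional probability at least $3/4$. The expected number of calls is thus at most $2^{b_0}+\sum_{i\ge0}4^{-i}2^{b_0+i}=O(2^{b_0})$. □

## 5. Lower Bound

We now allow a much stronger oracle. An *arbitrary call* specifies any linear order on the criterion space and receives the first image in that order. This covers every objective function, constraint set and tie-breaking rule expressed in terms of the objective values.

**Theorem 2.** *Fix $p\ge5$ and $A\ge1$. There is a constant $c_1>0$ such that the following holds for all large $n$, with a suitable $\varepsilon=\Theta(\log^\kappa n/n)$. For every randomized algorithm that makes arbitrary calls and knows $\varepsilon$, there is an integer instance with $k_\varepsilon=O(n)$ on which, with probability at least $1/2$, the algorithm does not produce a certificate of gap at most $A\varepsilon$ within cost*
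$$c_1n(\ln n/\ln\ln n)^\kappa=\Omega\big(k_\varepsilon(\ell_\varepsilon/\log\ell_\varepsilon)^\kappa\big).$$

We first construct a hard instance in $d\ge4$ dimensions. Appendix Section 8.2 places it on one face of a problem with $d+1$ objectives.

### 5.1. Hidden Points

Let $m=\lfloor d/2\rfloor$. Associate with $\xi\in[0,1]^d$ the possibly empty box
$$Q(\xi)=\prod_{i=1}^m[\xi_i,\,1-\xi_{m+i}]\subseteq[0,1]^m .$$
Raising $\xi$ shrinks $Q(\xi)$. Let $\Pi$ be a Poisson process of intensity $n$ on $[0,1]^m$, and set
$$\theta=(\ln n)^{-m},\qquad M=n^4,\qquad\varepsilon_n=(\ln n)^{m-1}/n .$$
The image set $Y_0$ consists of the grid points $\xi\in M^{-1}\mathbb Z^d\cap[0,1]^d$ with
$$\operatorname{vol}Q(\xi)<\theta/n\quad\text{and}\quad Q(\xi)\cap\Pi=\emptyset .$$

For $v\in\Pi$, let $u^v=(v,\mathbf 1-v)$, with a last component $\infty$ if $d$ is odd. This point is empty for $Y_0$, and $\xi\leqq u^v$ exactly when $v\in Q(\xi)$.

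For $i\le m$ and $g\in\{1,\dots,n\}$, define a *staircase point* by $\xi_i=g/n$, $\xi_{m+i}=(n+1-g)/n$, and all other components zero. These $mn$ points have $Q(\xi)=\emptyset$, so they belong to $Y_0$. Every $\xi\geqq0$ with $\xi_i,\xi_{m+i}\ge1/n$ and $\xi_i+\xi_{m+i}\ge1+2/n$ for some $i$ lies above one of them.

For a constant $D\ge1$, let
$$H=\{\xi\in[0,1]^d:\theta/n\le\operatorname{vol}Q(\xi)\le D/n\}.$$
No point of $H$ is attained. A few hidden points account for most of the larger boxes, but the threshold $\theta/n$ prevents an algorithm from finding them.

**Lemma 7.** *There are constants $C_0,c_0>0$, depending only on $m$, such that the following hold for large $n$.*

*(a) With probability at least $3/4$, we have $|\Pi|\le2n$, and the points $\xi$ for which $Q(\xi)$ is nonempty and misses $\Pi$ have volume at most $C_0\varepsilon_n$.*

*(b) For each fixed $D$ there is $c_1>0$ with the following property. Let an algorithm make at most $t=c_1n(\ln n/\ln\ln n)^{m-1}$ arbitrary calls to $Y_0$ and output at most $t$ points. With probability $1-o(1)$, uniformly over algorithms, either some output point is not empty, or the part of $H$ below no output point has volume at least $c_0D\varepsilon_n$.*

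*Proof.* The points $\xi$ whose box has side lengths in $ds$ have volume $\prod_i(1-s_i)\,ds$. For $\tau\le1$, we use the standard formula
$$V(\tau):=\operatorname{vol}\Big\{s\in[0,1]^m:\prod_is_i\le\tau\Big\}=\tau\sum_{i=0}^{m-1}\frac{\ln^i(1/\tau)}{i!}.$$

(a) The expected volume is at most
$$\int_{[0,1]^m}e^{-n\prod_is_i}\,ds=\int_0^\infty V(\min\{1,\tau/n\})\,e^{-\tau}\,d\tau=O(\varepsilon_n).$$
Apply Markov's inequality, and Chebyshev's inequality for $|\Pi|$.

(b) Restricting to side lengths at most $1/2$ gives
$$\operatorname{vol}H\ge4^{-m}V(2^mD/n)-V(\theta/n)\ge2c_0D\varepsilon_n .$$

*Few hidden points are revealed.* A *probe* of a grid box of volume less than $\theta/n$ reveals the points of $\Pi$ in it. Given all earlier probes, the number of new points is Poisson with mean less than $\theta$.

We simulate a call by probes. Take the first grid point in the given order whose box has volume less than $\theta/n$ and contains no revealed point, and probe that box. Return the grid point if the probe finds nothing, and otherwise repeat.

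At the end, consider each output point $u$. We may assume that $u>0$, since otherwise only a null set lies below it. Let $\bar u$ be the largest grid point with $\bar u<u$. Probe $Q(\bar u)$ if its volume is less than $\theta/n$.

Let $J$ be the number of revealed points. There are at most $2t+J$ probes, so $\mathbb EJ\le\theta(2t+\mathbb EJ)$. Hence $\mathbb EJ=O(n/\ln n)$, and $J\le n/\sqrt{\ln n}$ with probability $1-o(1)$.

*Each output point covers little.* If $u$ is empty, then $\bar u\notin Y_0$. So $Q(\bar u)$ contains a revealed point or has volume at least $\theta/n$. Apart from a set of volume $d/M$, every $\xi\leqq u$ in the cube satisfies $Q(\xi)\supseteq Q(\bar u)$.

For fixed side lengths with $\prod_is_i\le D/n$, the positions at which $Q(\xi)$ contains a given point have volume at most $D/n$. This gives two bounds.

- The points $\xi\in H$ whose box contains a given revealed point have volume at most $(D/n)V(D/n)=O(D^2\varepsilon_n/n)$.
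- Suppose $\xi\in H$ and $Q(\xi)$ contains a given box with sides $s^0$ and volume at least $\theta/n$. Then $s_i\in[s_i^0,s_i^0D/\theta]$ for all $i$, and $s_m\le D/(n\prod_{i<m}s_i)$. By integration, such points $\xi$ have volume at most $(D/n)^2\ln^{m-1}(D/\theta)$.

The part of $H$ below the output points therefore has volume at most
$$t(D/n)^2\ln^{m-1}(D/\theta)+O(JD^2\varepsilon_n/n)+td/M\ \le\ c_1(m+1)^{m-1}D^2\varepsilon_n+o(\varepsilon_n).$$
For small $c_1$, this is at most $c_0D\varepsilon_n$. □

Theorems 1 and 2 together determine the price of not knowing the instance.

**Corollary 1.** *Consider the infimum of all $\beta$ for which some algorithm reaches gap $2\varepsilon$ at expected cost $O(k_\varepsilon\ell_\varepsilon^\beta)$ for all instances and all $\varepsilon$. It equals $\lfloor(p-3)/2\rfloor$ for $p=3$ and for every $p\ge5$. For $p=4$, it lies in $[0,1]$.*

Negative exponents are excluded by an instance with one image, where $k_\varepsilon$ stays bounded as $\varepsilon\to0$.

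## 6. Hypervolume Gap

Fix a box $R\subset\mathbb R^p_>$. The *hypervolume gap* of $(S,U)$ is the fraction of the volume of $R$ that lies neither above a point of $S$ nor below a point of $U$. Define $k_\varepsilon$ and $\ell_\varepsilon$ with respect to this gap.

**Theorem 3.** *For each fixed $p\ge4$, Theorems 1 and 2 hold for the hypervolume gap with $\kappa=\lfloor p/2\rfloor-1$, where the policy samples points of $R$ in place of weights.*

*Proof.* Take $d=p$ and $m=\lfloor p/2\rfloor$.

For the upper bound, map $R$ onto the unit cube by rescaling each coordinate, and let $\mu$ be volume. Use one chart per side, with $x=\mathbf 1-z$ on side $+$ and $x=z$ on side $-$. The faces are the sets of empty and of attained points in the open cube, respectively. Almost every sample lies on exactly one face, and a Tchebychev call at its kernel weight shows which.

The anchors are the elements of an optimal certificate. Negative anchor coordinates and negative values $b_j$ are replaced by zero. Then (2) holds. The density is constant, so (D1) holds, and a slab of width $\eta$ has measure at most $\eta$, which replaces (D2). The proofs of Lemmas 1–4, Lemma 6 and Theorem 1 now apply unchanged, with $m\ge2$.

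For the lower bound, use the image set $\mathbf 1+Y_0$ and $R=[1,2]^p$. On the event of Lemma 7(a), the translates of the staircase points and of the points $u^v$ form a certificate of size $O(n)$. Its gap is at most $\varepsilon:=C_0\varepsilon_n+2m/n$.

No point of $H$ is attained. So by Lemma 7(b) with large $D$, an algorithm of cost at most $t$ reaches gap $A\varepsilon$ with probability $o(1)$. Averaging over the event of Lemma 7(a) gives the required instance. Scaling by $M$ makes it integral. □

## 7. Conclusions

A single policy can follow the best achievable approximation of the Tchebychev decomposition on every instance. It loses a factor of two in the gap and a polylogarithmic factor in the number of calls. For three objectives this factor is a power of an iterated logarithm. From five objectives on, it is a power of the logarithm, with exponent exactly $\lfloor(p-3)/2\rfloor$.

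The exponent for $p=4$ remains open, as do the exact lower-order factors and the power of deterministic policies. Our constants are large, so the practical value of pushing and merging would have to be assessed by experiment.

## 8. Appendix

### 8.1. Three Objectives

*Proof of Lemma 5.* Here $d=2$ and $\gamma=2^{-q/72}$. One *step* draws a weight from $\mu$ conditioned on the current set $X$ and makes a Tchebychev call. On each side, it then computes $x'=Tx$ and performs a line search from $x'$ in both directions.

Suppose that $x\in X^\sigma$ and that an anchor $a$ satisfies $a\leqq x'$. Before the step, the box $[a,x]$ is contained in $X^\sigma$. Since $b_j(x')\le a_j$ for both $j$, the line searches cover all points above $a$ outside $[a,x']$.

*Part 1: the remaining box is light.* Let $\Gamma=1000$. For a nonempty set $J\subseteq\{1,2\}$, let $D_Jx$ arise from $x$ by dividing the coordinates in $J$ by $\Gamma$. Call $x\in X^\sigma$ *steep* if, for some $J$, the point $D_Jx$ lies on the same face and in $X^\sigma$, and
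$$\Gamma^{-|J|}\rho(D_Jx)\ge(\Gamma/8)\rho(x).$$
By a change of variables, the steep points of both sides have total measure at most $48G/\Gamma$.

Let $x$ not be steep, and put $\delta=x-a$. For $\vartheta\in(0,1]^2$, let $\tilde x_j=a_j+\vartheta_j\delta_j$. We claim that
$$\rho(\tilde x)\le\Gamma^6(\vartheta_1\vartheta_2)^{-1/2}\rho(x). \tag{3}$$

Let $J=\{j:a_j\le x_j/\Gamma\}$ and $t_j=\tilde x_j/x_j$. Then $\vartheta_j\le t_j\le1$, and $t_j\ge1/\Gamma$ for $j\notin J$. Also $D_{J'}x\in[a,x]\subseteq X^\sigma$ for every nonempty $J'\subseteq J$. Write the weight of $x$ as $(\lambda_0,\lambda_1,\lambda_2)$, where index 0 is the objective that is constant on the face.

- *Side $+$.* We have $\rho(\tilde x)/\rho(x)=K^{-3}$, where $K=\lambda_0+\lambda_1t_1+\lambda_2t_2$. If $\lambda_0+\sum_{j\notin J}\lambda_j<1/\Gamma$, then $J\neq\emptyset$ and $K\le2/\Gamma$ at $D_Jx$, so $x$ would be steep. Hence $K\ge\Gamma^{-2}$, which gives (3).
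- *Side $-$.* We have $\rho(\tilde x)/\rho(x)=(t_1t_2)^{-2}K^{-3}$, where $K=\lambda_0+\lambda_1/t_1+\lambda_2/t_2\ge1$. If $\lambda_j<1/\Gamma$ for some $j\in J$, then $K\le2$ at $D_{\{j\}}x$, so $x$ would be steep. Hence $K\ge1/(\Gamma t_j)$ for both $j$. Thus $K^3\ge\Gamma^{-3}(t_1t_2)^{-3/2}$, which gives (3).

By Lemma 1(b) and (3),
$$\mu([a,x'])\le4\gamma\Gamma^6\delta_1\delta_2\rho(x).$$
Applying (D1) for $\vartheta\in[1/2,1]^2$ gives $\mu([a,x])\ge2^{-8}\delta_1\delta_2\rho(x)$. So for $q\ge q_0$, with $q_0$ a large constant,
$$\mu([a,x'])\le\gamma^{1/2}\mu([a,x])\quad\text{and}\quad\gamma^{1/2}\le1/2. \tag{4}$$

*Part 2: counting steps.* For an anchor $a$ of side $\sigma$, let $R(a)$ be the part of $X^\sigma$ above $a$ on its face. Call $a$ *finished* if $\mu(R(a))\le\varepsilon/(30k)$. The sets $R(a)$ of finished anchors have total measure at most $\varepsilon/10$.

A step is *productive* if, on some side, its sample lies in $X^\sigma$, is not steep, and has $x'$ above an unfinished anchor $a$. While $G\ge2^q\varepsilon$, Lemma 2 shows that a step is productive with probability at least $1-0.7-0.048-0.05>1/5$.

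Charge a productive step to one such anchor $a$, and let $\omega=\mu([a,x])$. Before the step, $\mu(R(a))\ge\omega$. By (4), the step reduces $\Phi$ by at least $\omega/2$ and leaves $\mu(R(a))\le\gamma^{1/2}\omega$.

Initially $\Phi\le2^{2q+1}\varepsilon$, so at most $4k$ productive steps have $\omega>2^{2q}\varepsilon/k$. After any other step charged to $a$, we have $\mu(R(a))\le2^{2q}\varepsilon/k$. Each further step charged to $a$ multiplies this measure by at most $2^{-q/144}$, so $a$ is finished after $O(1)$ of them.

There are thus $O(k)$ productive steps, and the expected number of steps until $G<2^q\varepsilon$ is $O(k)$. The procedure performs a sufficiently large constant times $k\log\ell$ steps, and Markov's inequality completes the proof. □

### 8.2. Embedding the Hard Instance

*Proof of Theorem 2.* Take $d=p-1$, so that $\kappa=m-1$. Let
$$Y=\{(\mathbf 1+\xi,\,1):\xi\in Y_0\}\cup\{y^0\},\qquad y^0=(\mathbf 1,\,1+1/M).$$
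Multiplying $Y$ by $M$ makes it integral and changes no gap. A call to $Y$ can be simulated by one call to $Y_0$.

Scale each weight so that $\lambda_p=1$, and write $\lambda_j=1/(1+\xi_j)$ for $j\le d$. Under $\mu$, the density of $\xi$ is bounded below on $[0,1]^d$ by a constant $c_2>0$. Every marginal density is bounded above on the nonnegative orthant. By (D2), each $\xi_j$ has density at most 1.

*A small certificate.* Assume the event of Lemma 7(a). Let $S$ consist of $y^0$ and the images of the staircase points. Let $U$ consist of the points $(\mathbf 1+u^v,1+1/M)$ for $v\in\Pi$, and of the $p$ points with one component 1 and all others $\infty$. This certificate has size $O(n)$. It settles the following weights.

- If some $\xi_j\le-1/M$, both outer terms of (1) equal $\max_j\lambda_j$.
- If $\xi$ lies above a staircase point, both equal 1.
- If $0\leqq\xi\leqq u^v-(2/M)\mathbf 1$ for some $v\in\Pi$, both equal $1+1/M$.

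Every other weight falls under one of four cases.

1. Some $|\xi_j|<1/n$. This has measure $O(1/n)$.
2. $\xi\geqq0$ and $1<\xi_i+\xi_{m+i}<1+2/n$ for some $i$. This has measure $O(1/n)$.
3. $\xi\geqq0$, and $Q(\xi)$ is nonempty and misses $\Pi$. This has measure $O(\varepsilon_n)$.
4. Some $\xi_j$ is within $2/M$ of $u_j^v$ for some $v\in\Pi$. This has measure $O(n/M)$.

So the gap is at most $\varepsilon:=C_3\varepsilon_n$ for a constant $C_3$. Hence $k_\varepsilon=O(n)$ and $\ell_\varepsilon=\Theta(\log n)$.

*No algorithm finds one cheaply.* Let $\xi\in H$. No point of $Y_0$ lies below $\xi$, and $y^0_p>1$, so $\varphi(\lambda)>1$. If a certificate settles $\lambda$, it contains an empty point $u\geqq\varphi(\lambda)(\mathbf 1+\xi,1)$. Then $u_p>1$, so the point $(u_j-1)_{j\le d}$ is empty for $Y_0$, and it lies above $\xi$.

Stop the algorithm after $t$ calls, and apply Lemma 7(b) to the points obtained in this way from all $u\in U$ with $u_p>1$. Choose $D$ with $c_2c_0D>AC_3$. The algorithm then produces a certificate of gap at most $A\varepsilon$ within cost $t$ with probability $o(1)$, taken over $\Pi$ and its own random choices.

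The event of Lemma 7(a) has probability at least $3/4$. So for some $\Pi$ in that event, the algorithm succeeds with probability at most $1/2$. □

## References

Alharbi M, Dahleh MA, Zardini G (2026) Compositional online learning for multi-objective system co-design. arXiv:2604.22624.

Alon N, Brightwell G, Kierstead HA, Kostochka AV, Winkler P (2006) Dominating sets in $k$-majority tournaments. *Journal of Combinatorial Theory, Series B* 96(3):374–387.

Alves MJ, Costa JP (2016) Graphical exploration of the weight space in three-objective mixed integer linear programs. *European Journal of Operational Research* 248(1):72–83.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1987) Occam's razor. *Information Processing Letters* 24(6):377–380.

Dächert K, Klamroth K (2015) A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *Journal of Global Optimization* 61:643–676.

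Daskalakis C, Diakonikolas I, Yannakakis M (2016) How good is the Chord algorithm? *SIAM Journal on Computing* 45(3):811–858.

de Berg S, Bække NMF, Eriksen FA, van der Hoog I, Rotenberg E, Rutschmann D (2026) Instance and universally optimal bounds for imprecise Pareto fronts. arXiv:2605.07523.

Edmonds J, Fulkerson DR (1970) Bottleneck extrema. *Journal of Combinatorial Theory* 8(3):299–306.

Fishburn PC (1984) Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies* 51(4):683–692.

Gaillard P, Gerchinovitz S, de Montbrun É (2023) Adaptive approximation of monotone functions. arXiv:2309.07530.

Helfrich S, Perini T, Halffmann P, Boland N, Ruzika S (2023) Analysis of the weighted Tchebycheff weight set decomposition for multiobjective discrete optimization problems. *Journal of Global Optimization* 86:417–440.

Joswig M, Loho G (2020) Monomial tropical cones for multicriteria optimization. *SIAM Journal on Discrete Mathematics* 34(2):1172–1191.

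Karakaya G, Köksalan M (2021) Evaluating solutions and solution sets under multiple objectives. *European Journal of Operational Research* 294(1):16–28.

Klamroth K, Lacour R, Vanderpooten D (2015) On the representation of the search region in multi-objective optimization. *European Journal of Operational Research* 245(3):767–778.

Pach J, Tardos G (2013) Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society* 26(3):645–658.

Perini T, Helfrich S, Halffmann P, Boland N, Ruzika S (2022) Computing Tchebychev weight space decomposition for multiobjective discrete optimization problems. Preprint, Optimization Online.

Przybylski A, Gandibleux X, Ehrgott M (2010) A recursive algorithm for finding all nondominated extreme points in the outcome set of a multiobjective integer programme. *INFORMS Journal on Computing* 22(3):371–386.

Vassilvitskii S, Yannakakis M (2005) Efficiently computing succinct trade-off curves. *Theoretical Computer Science* 348:334–356.

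Warnow L (2026) A common quality theory for approximations of the nondominated set in multi-objective optimization. arXiv:2612.38840.
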